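# Normal Approximation for Network Formation with Component Externalities and a Giant Component

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove central limit theorems for moments of one large pairwise-stable network in which most nodes are connected and the payoff from a link may depend on links arbitrarily far away. Each node has boundedly many potential partners, attributes are held fixed, and shocks are additive and independent with regular densities. The leading assumption is that the links that form regardless of externalities connect most nodes and leave the rest in small pockets. Externalities from connectivity may then have any sign and size, provided that pockets do not coordinate. Externalities that fade with distance, such as Bonacich centrality and discounted path distance, can be added when their total influence is small. In that case the network must be an extremal equilibrium of a game of complements or, under a stronger tail condition, the maximizer of a potential. For the least equilibrium with complements, we also allow payoffs to depend with any strength on component size, provided that an aggregate fixed point is regular. Monotone moments remain asymptotically normal, but their variance contains a multiplier that spatial HAC estimators miss.

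**JEL Codes:** C31, C57, D85

**Keywords:** network formation, component externalities, giant component, central limit theorem, social multiplier

## 1 Introduction

Many economic theories of networks concern indirect connections. Agents value access to distant others (Jackson and Wolinsky, 1996), the size of the group that shares information or risk (Bala and Goyal, 2000; Bramoullé and Kranton, 2007), or centrality (Ballester et al., 2006). The empirical counterpart of these theories is the model

$$G_e=1\quad\text{if and only if}\quad \zeta_e+\mathcal E_e(G)\ge 0, \tag{1}$$

where $e$ is a pair of nodes, $\zeta_e$ is a shock, and the externality $\mathcal E_e(G)$ may depend on the whole components of the two nodes.

Leung (2015) calls these *component externalities* and proves a central limit theorem that allows for them. His diversity assumption makes distant nodes unlikely to be connected, so the network has no giant component. Later work admits a giant component by restricting externalities. In Leung and Moon (2026), a link's payoff depends only on the immediate neighborhoods of its endpoints.

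Observed networks usually have a giant component, so one would like to allow both features at once. The difficulty is that the payoff from a typical link then depends on a positive fraction of all links. We obtain three results for this case.

First, a giant component can limit dependence. Suppose that links with large shocks already connect most nodes, and that the remaining nodes fall into small *pockets*. Whether a node reaches the giant component is then settled inside its pocket. Pockets take over the role of Leung's isolated societies, and connectivity externalities of any size are compatible with a central limit theorem.

Second, we treat externalities such as Bonacich centrality, whose dependence on distant links never vanishes. We use the fact that extremal equilibria and potential maximizers remain selected when shocks move in their favor. As a result, few links or groups of links are nearly indifferent. When total influence is small, one shock can change only a few links. Theorem 1 combines these first two results.

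Third, payoffs that depend on the size of the giant component couple all pockets. Theorem 2 shows that the least equilibrium of a game of complements remains asymptotically normal at a regular fixed point, and gives its variance. A spatial HAC estimator converges to the variance of a different model, in which that size is held fixed.

**Related literature.** Boucher and Mourifié (2017) use random fields to study network formation. Leung (2019) proves a law of large numbers, and Menzel (2021) proves a central limit theorem for exchangeable models with many agents. Gao and Li (2026) obtain finite-sample inference under unrestricted selection, using bounds instead of a limit law. We know of no earlier central limit theorem for pairwise-stable networks that covers connectivity and component-size externalities with a giant component. Our results do not contain those of Leung (2015) or Leung and Moon (2026), who allow unboundedly many potential partners and other selection rules.

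Several tools are borrowed. The martingale argument follows Kesten and Lee (1996) and Penrose (2001), and the influence condition is in the spirit of Dobrushin (1968). The comparison with a random digraph is that of Sellke (1983). The monotonicity of selection is a version of Maskin's (1999) condition. Our bound for a single near tie is an isolation argument (Mulmuley et al., 1987), and Lemma B.2 uses a randomized form of Borůvka's algorithm to handle many near ties together. Freezing an aggregate and then solving for it is familiar from Scalia-Tomba (1985) and Menzel (2016).

Section 2 states the assumptions and main results. Section 3 discusses inference, and Section 4 concludes. The appendices contain the proofs.

**Notation.** We write $g+e$ and $g-e$ for the network $g$ with link $e$ added and removed. Networks are ordered by inclusion. A *giant* is a component with more than $n/2$ nodes. Constants $c$ may change between lines and do not depend on $n$. Bounds and constants in the assumptions are uniform in $n$.

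## 2 Asymptotics for Network Moments

There are $n$ nodes. The pairs that can link form a connected *opportunity graph* with maximum degree at most $\Delta$. Let $\mathcal L$ be its set of links and $N=|\mathcal L|$, so that $N$ is of order $n$. Two links are adjacent if they share a node, and $d(e,f)$ is the resulting distance between links.

Positions and attributes are fixed. They may enter the opportunity graph, the distribution of each $\zeta_e$, and each function $\mathcal E_e$. An *equilibrium* is a network in $\{0,1\}^{\mathcal L}$ satisfying (1).

### 2.1 Latent Index

We assume that $\mathcal E_e(g)$ lies in $[0,B]$ and does not depend on $g_e$. The lower bound is a normalization, so externalities of either sign are allowed.

**Assumption 1 (Shocks).** *The $\zeta_e$ are independent with uniformly bounded densities $p_e$. There are cutoffs $-\infty\le\underline z_e<-B$ and $0<\bar z_e\le\infty$, and a constant $c_0>0$, such that*

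$$\mathbf P(\underline z_e\le\zeta_e<-B)\ge c_0,\qquad \mathbf P(0<\zeta_e\le\bar z_e)\ge c_0 .$$

Fix $K$ such that, for all $t\in[-B,0]$ and $\eta\ge0$,

$$\begin{aligned}\mathbf P(t\le\zeta_e\le t+\eta)&\le K\eta\,\mathbf P(t\le\zeta_e\le\bar z_e),\\ \mathbf P(t-\eta\le\zeta_e\le t)&\le K\eta\,\mathbf P(\underline z_e\le\zeta_e\le t).\end{aligned}\tag{2}$$

The density bound divided by $c_0$ always works. For standard logistic shocks with any locations and infinite cutoffs, one can take $K=1$.

Call $e$ *robust* if $\zeta_e>\bar z_e$, *blocked* if $\zeta_e<\underline z_e$, and *open* otherwise. Let $Z$ record these statuses. Every equilibrium belongs to $\mathbf G(Z)$, the set of networks that contain all robust links and no blocked link.

**Example 1.** For $e=\{i,j\}$, let

$$\mathcal E_e(g)=\beta_1\mathbf 1\{i\leftrightarrow j\}+\beta_2\frac{|\mathrm{comp}_i\cup\mathrm{comp}_j|}{n}+\beta_3\delta^{\ell_{ij}}+\beta_4(b_i+b_j)+\beta_5\sum_k g_{ik}g_{jk}.\tag{3}$$

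All terms are computed in $g-e$. Here $\mathrm{comp}_i$ is the node set of $i$'s component, $\ell_{ij}$ is path distance, and $b_i$ is Bonacich centrality, the sum of $\delta^{\text{length}}$ over walks starting at $i$. We take $\beta_1,\dots,\beta_5\ge0$ and $0<\delta<1/\Delta$.

**Example 2.** Let $U(g)=\beta\sum_{k\ne l}\delta^{\ell_{kl}(g)}$, with $\beta\ge0$ and $0<\delta<1$, be total benefits in the connections model. Set $\mathcal E_e(g)=U(g+e)-U(g-e)$. The efficient network maximizes $U(g)+\sum_e\zeta_eg_e$ and satisfies (1).

### 2.2 Screening

We group links into random *cells*. Interactions within a cell are unrestricted, while interactions between cells must be summable.

**Assumption 2 (Cells).** *Each value of $Z$ determines a partition of $\mathcal L$ into cells. There are weights $\pi(C)\ge0$, supported on connected sets of links, such that for all disjoint nonempty $A_1,\dots,A_k\subseteq\mathcal L$,*

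$$\mathbf P(\text{there are distinct cells }C_1\supseteq A_1,\dots,C_k\supseteq A_k)\le\prod_{j=1}^k\sum_{C\supseteq A_j}\pi(C).\tag{4}$$

*Moreover $M_4<\infty$, where $M_j=\sup_n\max_e\sum_{C\ni e}|C|^j\pi(C)$.*

Singleton cells always satisfy this assumption, with $M_j=1$.

Call a nonnegative matrix $(I_{ef})$ *localized* if its row and column sums are bounded and

$$\lim_{r\to\infty}\limsup_{n\to\infty}\max_e\sum_{f:\,d(e,f)>r}(I_{ef}+I_{fe})=0.$$

No rate of decay is required. Sums and products of localized matrices are localized. Let $\|I\|=\sup_n\max_e\sum_fI_{ef}$.

**Assumption 3 (Influence).** *There is a nonrandom, symmetric, localized matrix $I$ with the following property. If $e$ is open and $g,g'\in\mathbf G(Z)$ differ only on a cell $C\not\ni e$, then*

$$|\mathcal E_e(g)-\mathcal E_e(g')|\le\sum_{f\in C}I_{ef}.\tag{5}$$

The main source of cells is the giant component. Define the *core* as the giant of the network of robust links, or as the empty set if there is none. The *pockets* are the components of the opportunity graph after the core is deleted. Let $P_i$ be the pocket containing $i$, with $P_i=\varnothing$ for a core node.

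The *pocket partition* has one cell for each pocket, consisting of all links that touch it. Each link inside the core is a cell of its own.

Call an externality *coarse* if it depends on $g$ only through the following information about each endpoint: whether its component in $g-e$ is a giant and, if not, the entire subnetwork on that component. The indicator $\mathbf 1\{i\leftrightarrow j\}$ is coarse.

**Proposition 2.1.** *Suppose that Assumption 1 holds and*

$$\sup_n\max_i\mathbf E|P_i|^4<\infty.\tag{6}$$

*Then the pocket partition satisfies Assumption 2, and every coarse externality satisfies Assumption 3 with $I=0$.*

**Proposition 2.2.** *Suppose that each link is robust with probability at least $p>0$. Then (6) holds in each of the following designs.*

*(a) (Spatial homophily) Nodes form a square lattice torus of dimension at least two. Two nodes can link when their supremum distance is at most $r_0$, where $r_0$ is fixed and sufficiently large given $p$ and the dimension.*

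*(b) (Small worlds) Every set of $s\le n/2$ nodes has at least $hs$ opportunities to link outside the set, $\Delta\ge3$, and $\mathrm e\Delta(1-p)^h<1$. In this design, $|P_i|$ also has a uniformly bounded exponential moment.*

Neither design requires open links to be rare or to form small clusters.

### 2.3 Selection Mechanism

**Assumption 4 (Selection).** *One of the following holds.*

*(a) (Complements) Every $\mathcal E_e$ is nondecreasing, $G$ is the least equilibrium or the greatest equilibrium, and $KM_1\|I\|<1$.*

*(b) (Potential) For some function $U$, $\mathcal E_e(g)=U(g+e)-U(g-e)$, and $G$ maximizes $U(g)+\sum_e\zeta_eg_e$. For some $\kappa>0$,*

$$\bar M=\sup_n\max_e\sum_{C\ni e}\exp(\kappa|C|)\pi(C)<\infty .$$

*Finally, $K\|I\|<\epsilon_0$, where $\epsilon_0=\epsilon_0(\kappa,\bar M)>0$ is given in Appendix B. With singleton cells, $\epsilon_0=1/(4\mathrm e)$ suffices.*

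*(c) (No coordination) Cells are given by the pocket partition, externalities are coarse, and $G$ is an equilibrium. Links carry mutually independent signals $\nu_e$ that are independent of the shocks. Whenever $P$ is a pocket, the restriction of $G$ to its cell is a measurable function $\lambda_P$ of the shocks and signals in that cell.*

Equilibria always exist in cases (a) and (b), and the maximizer in (b) is almost surely unique. Case (c) is Leung's (2015) no-coordination condition with pockets in place of isolated societies.

### 2.4 Main Results

We study moments $F(G)=\sum_{e\in\mathcal L}\psi_e(G)$. Call $F$ *admissible* if the $\psi_e$ are uniformly bounded and satisfy (5) for every $e$, open or not, with some symmetric localized matrix in place of $I$. That matrix need not be small. Call $F$ *monotone* if every $\psi_e$ is nondecreasing.

A sum of node statistics takes this form after each node's statistic is divided among its opportunities. Average degree, counts of connected subnetworks and average clustering give admissible moments. So does average Bonacich centrality with $\delta\Delta<1$. Under the pocket partition, so does the size of the giant.

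**Theorem 1.** *Suppose that Assumptions 1–4 hold and $F$ is admissible. Then $\sigma_n^2=\mathrm{Var}\,F(G)=O(N)$. If $\liminf\sigma_n^2/N>0$, then*

$$\frac{F(G)-\mathbf EF(G)}{\sigma_n}\xrightarrow{d}\mathcal N(0,1).$$

*In case (a), the variance condition holds when $F$ is the number of links.*

Linear combinations of admissible moments are admissible, so joint normality follows from the Cramér–Wold device.

Theorem 1 excludes the $\beta_2$ term of (3). Its influence is spread over all $N$ links and is not localized. To include it, we treat the size of the giant as an aggregate.

**Assumption 5 (Aggregate Feedback).** *Assumptions 1 and 2 hold, the densities $p_e$ are uniformly equicontinuous, every $\mathcal E_e$ is nondecreasing, and $G$ is the least equilibrium. There are a $[0,1]$-valued aggregate $Q$, with $NQ$ admissible and monotone, and frozen externalities*

$$\mathcal E_e(g,q)=\mathcal E^0_e(g)+\varphi(q)\Gamma_e(g),\qquad q\in[0,1],$$

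*that satisfy the following conditions.*

*(a) The functions $\mathcal E_e^0$ and $\Gamma_e$ are nonnegative, bounded, nondecreasing and independent of $g_e$. Each satisfies Assumption 3 with some matrix. The fixed function $\varphi$ is nonnegative, nondecreasing and continuously differentiable.*

*(b) The frozen externalities take values in a fixed compact subset of $(0,B)$. They satisfy Assumption 3 with a common matrix $I$, and $KM_1\|I\|<1$.*

*(c) For some $\eta_n=o(N^{-1/2})$, with probability tending to one, $|\mathcal E_e(g)-\mathcal E_e(g,Q(g))|\le\eta_n$ for all open $e$ and all $g\in\mathbf G(Z)$.*

Let $G(q)$ be the least equilibrium of the frozen model, and set

$$\bar Q_n(q)=\mathbf EQ(G(q)),\qquad \bar F_n(q)=\mathbf EF(G(q))/N.$$

For monotone $F$ these functions are bounded and nondecreasing, so they converge along subsequences.

**Theorem 2.** *Suppose that Assumption 5 holds, $F$ is admissible and monotone, and $\bar Q_n\to\bar Q$ and $\bar F_n\to\bar F$ pointwise. Then $\bar Q$ and $\bar F$ are continuously differentiable.*

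*Suppose further that the smallest fixed point $q^*$ of $\bar Q$ lies in $(0,1)$ and that $m=\bar Q'(q^*)<1$. Then $\bar Q_n$ has a fixed point $q_n\to q^*$, and*

$$\frac{F(G)-N\bar F_n(q_n)}{\sqrt N}=X_F+\frac{\bar F'(q^*)}{1-m}X_Q+o_p(1),\tag{7}$$

*where*

$$X_F=\frac{F(G(q_n))-N\bar F_n(q_n)}{\sqrt N},\qquad X_Q=\sqrt N\,\big(Q(G(q_n))-q_n\big).$$

*The variance $v_n^2$ of the leading term in (7) is bounded. If $\liminf v_n>0$, which holds when $F$ is the number of links, the left side of (7) divided by $v_n$ converges to $\mathcal N(0,1)$.*

An interior smallest fixed point always has $m\le1$. The condition $m<1$ therefore excludes only a tangency.

**Corollary 1.** *Consider model (3) with logistic shocks whose locations are bounded. Take either design of Proposition 2.2, with $p=\inf_{n,e}\mathbf P(\zeta_e>1)$. There is $\bar\beta>0$ such that the following hold for all $\beta_3,\beta_4,\beta_5\le\bar\beta$ and all $\beta_1,\beta_2\ge0$.*

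*(a) If $\beta_2=0$, both extremal equilibria satisfy Assumptions 1–4.*

*(b) For any $\beta_2$, the least equilibrium satisfies Assumption 5, with $Q$ the share of nodes in the giant.*

Theorem 1 also covers Example 2 on a lattice of bounded range, for every $\delta<1$ and sufficiently small $\beta$. See Appendix A.

**Remark 1.** Once there is a giant, component externalities need some restriction, however weak they are. In either design of Corollary 1, let $T$ be the number of links in the giant of the network $\{e:\zeta_e\ge0\}$. Give a link a bonus $\beta>0$ when it touches a giant that has at least $\mathbf ET$ other links. If $T<\mathbf ET$, the least equilibrium pays no bonus. Otherwise it has on the order of $N$ additional links. By Theorem 1 applied to $T$, each event has probability tending to $1/2$. Average degree therefore fails to concentrate for every $\beta>0$.

## 3 Inference

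### 3.1 Variance Estimation

Let $r_n\to\infty$ be a bandwidth such that $V_n=\max_e|\{f:d(e,f)\le r_n\}|=o(\sqrt N)$. Consider the HAC estimator

$$\hat\sigma_n^2=\sum_{d(e,f)\le r_n}(\psi_e(G)-\hat\mu_e)(\psi_f(G)-\hat\mu_f).$$

Let $\mu_e=\mathbf E\psi_e(G)$ in the setting of Theorem 1, and $\mu_e=\mathbf E\psi_e(G(q_n))$ in that of Theorem 2. We require the $\hat\mu_e$ to be bounded, with $\sum_e|\hat\mu_e-\mu_e|=O_p(\sqrt N)$. The sample mean qualifies when $\mu_e$ does not vary with $e$.

**Proposition 3.1.** *(a) In the setting of Theorem 1, $(\hat\sigma_n^2-\sigma_n^2)/N\xrightarrow{p}0$.*

*(b) In the setting of Theorem 2, $\hat\sigma_n^2/N-\mathrm{Var}\,X_F\xrightarrow{p}0$.*

In case (b), the estimator omits the second term of (7). For the size of the giant, the true limiting variance is $\mathrm{Var}\,X_Q/(1-m)^2$. The reported standard error is thus only $1-m$ times the correct one.

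### 3.2 Moment Inequalities

With complements, inference does not require knowledge of the selection mechanism. A monotone moment of any equilibrium lies between its values at the two extremal equilibria, as in Miyauchi (2016).

For a parameter value $\theta$, let $\mu_-(\theta),\sigma_-(\theta)$ and $\mu_+(\theta),\sigma_+(\theta)$ be the means and standard deviations of $F$ at the least and greatest equilibria. With $z$ the $1-\alpha/2$ normal quantile, define

$$\big\{\theta:\ \mu_-(\theta)-z\sigma_-(\theta)\le F(G^{\mathrm{obs}})\le\mu_+(\theta)+z\sigma_+(\theta)\big\}.$$

Suppose that both extremal equilibria satisfy the hypotheses of Theorem 1, including the variance condition, at the true parameter. Each inequality then fails with limiting probability at most $\alpha/2$. The set has asymptotic coverage at least $1-\alpha$ under every selection mechanism.

## 4 Conclusion

A giant component is compatible with normal approximation under a broad class of component externalities. Connectivity effects are confined to pockets, and weak effects that fade with distance produce small cascades. Dependence on the size of the giant adds a multiplier to the variance.

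The results leave open fading externalities that are strong, and those that have neither complementarity nor a potential. In particular, they do not cover the connections model in which a pair counts only its own gains from a link.

## A Appendix: Primitive Conditions

**Proof of Proposition 2.1.** For $A\subseteq\mathcal L$, let $\mathcal D_A$ be the event that some pocket touches every link of $A$. Removing robust links enlarges pockets, so $\mathcal D_A$ is decreasing in the set of robust links.

Suppose that $A_1,\dots,A_j$ lie in the cells of $j\ge2$ distinct pockets. The core is then nonempty, and each pocket has fewer than $n/2$ nodes. The links leaving a pocket are not robust. This fact alone certifies that all its nodes lie outside the core, and hence certifies the corresponding event $\mathcal D_{A_i}$.

Each link leaving a pocket ends in the core, so the certificates use disjoint sets of links. The inequality of van den Berg and Kesten (1985) states that, under a product measure, the probability that decreasing events occur with disjoint certificates is at most the product of their probabilities. Summing over which of the $A_i$ are single links inside the core gives (4), with

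$$\pi(C)=\mathbf P(C\text{ is the cell of a pocket})+\mathbf 1\{|C|=1\}.$$

The cell of a pocket $P$ has at most $\Delta|P|$ links, so (6) gives $M_4<\infty$. Exponential moments transfer in the same way.

Now let $e$ be open and $g\in\mathbf G(Z)$. If the core is empty, there is only one cell and (5) is vacuous. Otherwise, the core is connected in $g-e$. A node in a pocket either reaches the core through links of the pocket's cell or has its whole component inside the pocket. A coarse externality is therefore determined by the restriction of $g$ to the cell of $e$. ∎

**Proof of Proposition 2.2.** (a) Tile the torus by a grid of boxes with sides between $r_0/6$ and $r_0/3$. Boxes are adjacent if they touch, including at corners. Any two nodes in the union of a box and its neighbors can link, and an opportunity joins boxes at distance at most seven.

Call a box *good* if the robust links inside that union connect it. This has probability tending to one as $r_0\to\infty$, and the range of dependence, measured in boxes, is fixed. Mark every box within distance seven of a box that is not good. For large $r_0$, counting connected sets shows that marked clusters have exponential size tails. Except with probability $O(n^{-4})$, all have size $O(\log n)$.

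On that event, fill in the holes of each cluster to form its *hull*. Distinct maximal hulls are not adjacent. The exterior boundary of each is connected (Timár, 2013), so the boxes outside all hulls form a connected set.

A given box lies in a hull with small probability, and for hulls of this size membership is determined within distance $O(\log n)$. By Hoeffding's inequality on well-separated subfamilies, the outside boxes hold more than $n/2$ nodes except with probability $O(n^{-4})$. These boxes, and all boxes within distance seven of them, then lie in the core.

Each pocket is consequently contained in one hull. The diameter of a hull containing a given box has exponential tails, and the exceptional events contribute $O(1)$ to the fourth moment. This proves (6).

(b) At most $(\mathrm e\Delta)^s$ connected sets of $s$ nodes contain $i$. For $s\le n/2$, each is a pocket with probability at most $(1-p)^{hs}$.

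A larger pocket requires an empty core. In that case, some union of robust components has between $n/3$ and $n/2$ nodes. This has probability at most $2^n(1-p)^{hn/3}$, which is exponentially small because $(1-p)^h<1/8$. ∎

**Proof of Corollary 1.** Add $1/2$ to the externality and subtract it from the shock. Take $\underline z_e=-\infty$, $\bar z_e=1/2$, $B$ large, and the pocket partition. Assumptions 1 and 2 hold, with $K$ and $M_1$ independent of the coefficients.

The $\beta_1$ term is coarse. Changing a link $f\ne e$ changes $\delta^{\ell_{ij}}$ by at most $\delta^{d(e,f)}$. It changes the number of common friends by at most $\mathbf 1\{d(e,f)=1\}$.

Let $R=\sum_{k\ge0}\delta^kA^k$, where $A$ is the adjacency matrix of the opportunity graph. Splitting a walk at its first use of $f$ shows that $f$ changes $b_i+b_j$ by at most

$$\frac{\delta}{1-\delta\Delta}\sum_{u\in e,\,v\in f}R_{uv}.$$

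These bounds are symmetric and localized, and they give

$$\|I\|\le\frac{2\beta_3\delta\Delta}{1-\delta\Delta}+\frac{2\beta_4\delta\Delta}{(1-\delta\Delta)^2}+2\beta_5\Delta .$$

This proves (a).

For (b), take $\varphi(q)=\beta_2q$, and let $\Gamma_e(g)$ indicate that $e$ touches a giant of $g-e$. This indicator is coarse and nondecreasing. The error in Assumption 5(c) is at most $\beta_2\max_i|P_i|/n$. By (6), it is at most $\beta_2n^{-3/5}$ with probability tending to one. ∎

**Example 2, continued.** Let $t_e$ be the length of the shortest walk in the opportunity graph from $k$ to $l$ through $e$, and set $t=\max\{t_e,t_f\}$. The mixed difference of $\delta^{\ell_{kl}}$ in $g_e$ and $g_f$ is at most $\delta^t$ in absolute value. Also $2t\ge d(e,f)$, and both $k$ and $l$ lie within distance $t$ of $e$.

Balls in a lattice grow polynomially. Summing over $k,l$ therefore gives (5) for singleton cells, with $I_{ef}=c\beta\delta^{d(e,f)/4}$. The same sum for first differences shows that $\mathcal E_e$ is bounded. Under Assumption 1, Assumption 4(b) holds for small $\beta$.

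## B Appendix: Cascades

This appendix bounds the set of links that one shock can change. In case (a) we treat the least equilibrium. The greatest reduces to it after replacing $g$ by $1-g$, $\zeta_e$ by $-B-\zeta_e$, and $\mathcal E_e$ by $B-\mathcal E_e$.

In cases (a) and (b), let $G^{o,x}$ be the least equilibrium or the maximizer when link $o$ is fixed at $x\in\{0,1\}$. This network does not depend on $\zeta_o$.

**Lemma B.1.** *In cases (a) and (b), there is a threshold $\tau_o\in[-B,0]$, depending only on the other shocks, such that almost surely $G=G^{o,1}$ if $\zeta_o>\tau_o$ and $G=G^{o,0}$ if $\zeta_o<\tau_o$.*

*In case (a), $\tau_o=-\mathcal E_o(G^{o,0})$. Moreover, given $Z$ and $G=g$, the shocks of the open links absent from $g$ are independent. Each has its original law conditioned on $\underline z_e\le\zeta_e<-\mathcal E_e(g)$.*

**Proof.** In case (a), every equilibrium contains $G^{o,0}$. If $\zeta_o+\mathcal E_o(G^{o,0})<0$, that network is itself an equilibrium and hence the least one. Otherwise every equilibrium contains $o$, and $G^{o,1}$ is the least one.

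Next, suppose that $\zeta_e+\mathcal E_e(g)<0$ for all $e$ absent from $g$. These links are also unprofitable in every subnetwork of $g$. Whether $g$ is the least equilibrium then depends only on the shocks of its own links. This gives the conditional law.

In case (b), compare the maxima over $g_o=0$ and $g_o=1$. Their difference is $\zeta_o$ plus a function of the other shocks. That function lies in $[0,B]$ because $0\le\mathcal E_o\le B$. ∎

**Lemma B.2 (Cuts and Trees).** *Let $w$ be a symmetric nonnegative weight on pairs in $\{0,\dots,k\}$. Write $w(J,J^c)$ for the total weight leaving $J$. There are sets $J_1,\dots,J_k\subseteq\{1,\dots,k\}$ and distinct elements $j_t\in J_t$ such that $j_t\notin J_s$ for $s<t$ and*

$$\prod_{t=1}^kw(J_t,J_t^c)\le4^k\sum_T\prod_{\{i,j\}\in T}w(i,j),$$

*where $T$ ranges over the spanning trees of $\{0,\dots,k\}$.*

**Proof.** There are finitely many choices of sets, so by continuity we may assume that all weights are positive. Start with singleton blocks, each led by its only element, and merge blocks in rounds.

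Within a round, use a fixed rule to choose a block that does not contain $0$ and has not yet taken part in a merger in that round. Record it as $J_t$ and its leader as $j_t$. Draw an edge leaving it with probability proportional to weight. Merge it into the block at the other end, which keeps its leader. The round ends when no eligible block remains.

After $k$ steps, the drawn edges form a spanning tree. An element that is still a leader has never belonged to a recorded block, so $j_t\notin J_s$ for $s<t$.

We count the runs that produce a given tree $T$. Suppose that a round starts with $u$ blocks not containing $0$. Contracting all blocks turns $T$ into a tree with $u$ edges. The number of possible outcomes of the round is at most the product of the degrees of those $u$ blocks. By the arithmetic–geometric mean inequality, this is at most $2^u$. Each round at least halves $u$, so at most $4^k$ runs produce $T$.

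A run has probability $\prod_Tw\big/\prod_tw(J_t,J_t^c)$. These probabilities sum to one. The run with the smallest denominator therefore satisfies the claim. ∎

Let $\xi_o=\zeta_o$ in cases (a) and (b), and $\xi_o=(\zeta_o,\nu_o)$ in case (c). Let $Z^o$ be $Z$ with $o$ declared open. Using the cells of $Z^o$, define the *cascade* $S_o$ as follows.

- In cases (a) and (b), it is the union of the cells on which $G^{o,0}$ and $G^{o,1}$ differ.
- In case (c), it is the cell of $o$.

The cascade does not depend on $\xi_o$. All networks obtained by varying $\xi_o$ lie in $\mathbf G(Z^o)$ and agree outside $S_o$. In cases (a) and (b), this is Lemma B.1. In case (c), the claim is trivial if the core of $Z^o$ is empty. Otherwise, making $o$ robust can add to the core only nodes of the pocket that $o$ touches. Every other cell and its outcome are unchanged.

**Proposition B.3.** *Under Assumptions 1–4, $\sup_n\max_o\mathbf E|S_o|^4<\infty$, and the matrix with entries $\mathbf P(f\in S_o)$ is localized.*

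**Proof.** The event $\Omega_o=\{\underline z_o\le\zeta_o<-B\}$ is independent of $S_o$ and has probability at least $c_0$. At the cost of a factor $1/c_0$, it is enough to bound probabilities on $\Omega_o$. There $Z=Z^o$, and in cases (a) and (b) also $G=G^{o,0}$.

Write $w(C,C')=\sum_{e\in C,f\in C'}I_{ef}$. We use (4) in the form

$$\mathbf E\sum_{\text{distinct cells }C_0,\dots,C_k}H(C_0,\dots,C_k)\le\sum_{C_0,\dots,C_k}H(C_0,\dots,C_k)\prod_j\pi(C_j).\tag{8}$$

This holds whenever $H$ is a nonnegative combination of products $\prod_j\mathbf 1\{A_j\subseteq C_j\}$ with nonempty $A_j$. All products of cell sizes and tree weights below have this form.

*Case (a).* Condition on $Z$ and $G=g$. For an open link absent from $g$, define its margin as $-\zeta_e-\mathcal E_e(g)$ if $\zeta_e\ge-B$, and as infinity otherwise. By Lemma B.1 the margins are independent. Iterating (2) over small intervals shows that each stochastically dominates an exponential variable with rate $K$.

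On $\Omega_o$, we can reach $G^{o,1}$ from $g+o$ by adding profitable links one at a time. Suppose that $e$ is the first link added in a new cell. By (5), its margin is at most $\sum_fI_{ef}$, summed over the cells already reached.

Replace the margins by the smaller exponential variables, and declare a cell reached whenever one of its links satisfies this inequality. This only enlarges the cascade. Process the reached cells one at a time. By memorylessness, the result is dominated by the set reachable from the cell of $o$ in a digraph with independent arcs, where $C\to C'$ has probability at most $Kw(C,C')$.

If links $f_1,\dots,f_4$ are reached, there is a directed tree of distinct cells that is rooted at the cell of $o$, contains these four marks, and has a mark in every leaf. Apply the union bound and (8), and sum over the marks and cells, starting at the leaves. A nonroot vertex with $j$ children and marks in total contributes at most $K\|I\|M_j$. The root contributes at most $M_4$.

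Here $1\le j\le4$, and at most three vertices have $j>1$. The number of marked tree shapes with $k$ edges is $O((k+1)^8)$. Hence

$$\mathbf E|S_o|^4\le c\sum_{k\ge0}(k+1)^8\,(KM_1\|I\|)^k<\infty.$$

With one mark, the trees are paths. The resulting bound on $\mathbf P(f\in S_o)$ is symmetric in $o$ and $f$, and paths with $k$ edges contribute at most $c(KM_1\|I\|)^k$ to each row sum.

If $d(o,f)>r$, one of the $k+1$ cell sizes or $k$ jumps between cells exceeds $r/(2k+1)$. For fixed $k$, the contribution of such paths vanishes as $n\to\infty$ and then $r\to\infty$, because $M_2<\infty$ and $I$ is localized. Summing over $k$ proves localization.

*Case (b).* Put $\Phi(g)=U(g)+\sum_e\zeta_eg_e$. Fix $Z$, a network $g\in\mathbf G(Z)$, and distinct cells $C_0\ni o,C_1,\dots,C_k$. For nonempty $J\subseteq\{1,\dots,k\}$, let

$$\gamma(J)=\min\big\{\Phi(g)-\Phi(g'):\ g'\in\mathbf G(Z)\text{ differs from }g\text{ exactly in the cells indexed by }J\big\},$$

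with $\min\varnothing=\infty$. This depends only on the shocks in those cells.

*Step 1: a cascade forces many near ties.* Suppose that $\Omega_o$ occurs, $G=g$, and $S_o=C_0\cup\dots\cup C_k$. Split the links on which $G^{o,1}$ differs from $g$ into the set $A$ of those in the cells of $J$ and the remainder $A'\ni o$. Let a superscript denote switching the indicated links.

Optimality of $G^{o,1}$ gives $\Phi(g^{A\cup A'})\ge\Phi(g^{A'})$. Therefore

$$\gamma(J)\le\Phi(g)-\Phi(g^A)\le\big[\Phi(g^{A\cup A'})-\Phi(g^{A'})\big]-\big[\Phi(g^A)-\Phi(g)\big]\le w(J,J^c).\tag{9}$$

The last inequality follows by switching the links of $A$ one at a time and applying (5).

*Step 2: a near tie is unlikely.* Let $\mathcal U$ be the set of shock vectors for which $g$ is the unique maximizer. Let $j\in J$, and let $\mathcal A$ be an event that does not involve the shocks in $C_j$. We claim that

$$\mathbf P(\mathcal U\cap\mathcal A\cap\{\gamma(J)\le\eta\}\mid Z)\le K|C_j|\eta\;\mathbf P(\mathcal U\cap\mathcal A\mid Z).\tag{10}$$

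Use the coordinates $x_e=(2g_e-1)\zeta_e$. As in Lemma B.1, every nonempty section of $\mathcal U$ in one coordinate is an increasing half-line whose endpoint corresponds to a shock in $[-B,0]$.

List the open links of $C_j$. Let $\mathcal U_i$ be the set of points that remain in $\mathcal U$ when the first $i$ of these coordinates are each lowered by $\eta$. These sets decrease from $\mathcal U_0=\mathcal U$. Applying (2) in the $i$th coordinate gives

$$\mathbf P(\mathcal A\cap(\mathcal U_{i-1}\setminus\mathcal U_i)\mid Z)\le K\eta\,\mathbf P(\mathcal A\cap\mathcal U\mid Z).$$

Lowering all the listed coordinates reduces $\gamma(J)$ by at least $\eta$. Thus $\gamma(J)>\eta$ on the last of these sets, and summing over $i$ proves (10).

*Step 3: multiply the bounds.* Take the sets of Lemma B.2. Apply (10) to $(J_t,j_t)$ in the order $t=k,\dots,1$, with $\mathcal A$ the event that (9) holds for $J_1,\dots,J_{t-1}$. This event does not involve $C_{j_t}$. Summing over $g$ gives

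$$\mathbf P(\Omega_o,\ S_o=C_0\cup\dots\cup C_k\mid Z)\le(4K)^k\prod_{j=0}^k|C_j|\sum_T\prod_{\{i,j\}\in T}w(C_i,C_j).\tag{11}$$

*Step 4: sum over cells.* Use $|S_o|^4\le(k+1)^4\prod_j|C_j|^4$ and (8). Each set of nonroot cells has $k!$ orderings. By the Prüfer formula, at most $k!/\prod_jn_j!$ labeled trees rooted at $0$ give each vertex $j$ exactly $n_j$ children. Summing from the leaves yields

$$\mathbf E|S_o|^4\le\frac1{c_0}\sum_{k\ge0}(k+1)^4(4K\|I\|)^k\sum_{n_0+\dots+n_k=k}\ \prod_{j=0}^k\frac{M_{5+n_j}}{n_j!}.$$

The exponential moment gives $M_{5+u}/u!\le5!\,\bar M(2/\kappa)^{5+u}$, and the inner sum has at most $4^k$ terms. The series converges when $K\|I\|$ is less than

$$\epsilon_0=\big[16\cdot5!\,\bar M(2/\kappa)^6\big]^{-1}.$$

With singleton cells, the inner sum is $(k+1)^k/k!\le\mathrm e^{k+1}$, so $4\mathrm eK\|I\|<1$ suffices.

The right side of (11) is symmetric in the cells. We can therefore root the trees at the cell of $f$ to bound column sums as well as row sums. Localization follows as in case (a), by first truncating $k$ and then bounding the contribution of a large cell or a long jump.

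*Case (c).* Here $S_o$ is a single cell, and both claims follow from (8) with $k=0$. ∎

## C Appendix: Proofs of Main Results

**Proof of Theorem 1.** Let $\tilde I$ be the influence matrix of $\psi$ plus $2\sup|\psi_e|$ times the identity. Varying $\xi_o$ changes $\psi_e(G)$ by at most

$$Y_{oe}=\sum_{f\in S_o}\tilde I_{ef}.$$

By Proposition B.3,

$$\sup_n\max_o\mathbf E\Big(\sum_eY_{oe}\Big)^4<\infty,\qquad(\mathbf EY_{oe})\text{ is localized}.\tag{12}$$

Let $\mathbf E_o$ integrate out $\xi_o$, and put $X_o=F(G)-\mathbf E_oF(G)$. Order the links, and let $\mathcal F_o$ be generated by the primitives up to $o$. The Doob martingale differences of $F(G)$ are $D_o=\mathbf E[X_o\mid\mathcal F_o]$. They have bounded fourth moments by (12), so $\sigma_n^2=O(N)$.

We next show that $X_o$ is nearly local. Resample, one at a time, all primitives at distance greater than $R$ from $e$. Each intermediate vector has the original law. Thus $\psi_e(G)$ changes in $L_1$ by at most

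$$\sum_{o':\,d(o',e)>R}\mathbf EY_{o'e},$$

which is uniformly small for large $R$ and $n$.

Now write $X_o=\sum_e(\psi_e-\mathbf E_o\psi_e)$. By (12), the terms with $d(e,o)>r$ have small total $L_1$ norm when $r$ is large. Boundedly many terms remain, and each is nearly local. Define

$$X_o^R=\mathbf E[X_o\mid\xi_f:\ d(f,o)\le R].$$

Interpolating between $L_1$ and $L_4$ gives

$$\lim_{R\to\infty}\limsup_{n\to\infty}\max_o\|X_o-X_o^R\|_2=0.$$

The variable $D_o^R=\mathbf E[X_o^R\mid\mathcal F_o]$ depends only on primitives within distance $R$ of $o$. Hence $\mathrm{Var}\sum_o(D_o^R)^2=O(N)$ for fixed $R$. Letting $n\to\infty$ and then $R\to\infty$, we obtain

$$\frac1N\Big(\sum_oD_o^2-\sigma_n^2\Big)\xrightarrow{L_1}0.$$

The fourth-moment bound also gives $\max_o|D_o|/\sqrt N\to0$ in $L_2$. By McLeish (1974), the sum of a martingale difference array is asymptotically standard normal if its largest absolute term tends to zero in $L_2$ and its sum of squares tends to one in probability. Apply this to $D_o/\sigma_n$.

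Finally, let $F$ be the number of links in case (a). Then $F(G^{o,1})-F(G^{o,0})\ge1$. The values of $\mathbf E[F\mid\zeta_o]$ on two events of probability at least $c_0$ therefore differ by at least one. It follows that

$$\sigma_n^2\ge\sum_o\mathrm{Var}\,\mathbf E[F\mid\zeta_o]\ge c_0^2N.\qquad∎$$

**Proof of Theorem 2.** Proposition B.3 and (12) hold for the frozen models uniformly in $q$. Let $H$ be an admissible monotone moment, and write

$$\nabla_oH(q)=H(G^{o,1}(q))-H(G^{o,0}(q)).$$

*Step 1: the derivative of the mean.* Fix $n$ and increase $q$ to $q+h$. A link's best-response function can change only if its shock lies within $O(h)$ of one of finitely many values. This happens to two or more links with probability $O(h^2)$.

If it happens only to $o$, the networks $G^{o,0}$ and $G^{o,1}$ are unchanged. By Lemma B.1, the equilibrium switches between them exactly when the threshold $\tau_o$ passes $\zeta_o$. Therefore

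$$\frac{d}{dq}\mathbf EH(G(q))=\varphi'(q)\sum_o\mathbf E\Big[p_o\big(-\mathcal E_o(G^{o,0},q)\big)\,\Gamma_o(G^{o,0})\,\nabla_oH(q)\Big].\tag{13}$$

For fixed $n$, the remainder in this expansion is uniform in $q$. By (12), the derivative is $O(N)$. Taking $H(g)=g_f$ and using the column sums in Proposition B.3 gives

$$\mathbf P\big(G_f(q)\ne G_f(q')\big)\le c|q-q'|.\tag{14}$$

Let $G^\pm(q)$ be the least equilibrium for the externalities $\mathcal E_e(g,q)\pm\eta_n$. The same differentiation, now with respect to an intercept, gives

$$\mathbf E\big[H(G^+(q))-H(G^-(q))\big]\le cN\eta_n=o(\sqrt N).\tag{15}$$

*Step 2: equicontinuity.* Conditioning $\zeta_o$ on either event in Assumption 1 extends (14) to $G^{o,0}$ and $G^{o,1}$. By Assumptions 1 and 2, the diameter of the cell of a given link under $Z^o$ is uniformly tight. The probability that this cell contains a difference between $G^{o,x}(q)$ and $G^{o,x}(q')$ therefore tends to zero uniformly as $q'-q\to0$.

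By (5), each of $\psi_e$, $\mathcal E_o^0$ and $\Gamma_o$, evaluated at $G^{o,x}(q)$, is equicontinuous in $q$ in $L_1$. Truncating $\nabla_oH$ to nearby links and using (12), we obtain

$$\max_o\|\nabla_oH(q)-\nabla_oH(q')\|_2\to0\quad\text{as }n\to\infty,\ q'-q\to0.$$

Thus the derivatives in (13), divided by $N$, are bounded and asymptotically equicontinuous. It follows that $\bar Q$ and $\bar F$ are continuously differentiable and that $\bar Q_n'\to\bar Q'$ and $\bar F_n'\to\bar F'$ uniformly. Since $m<1$, the fixed points $q_n\to q^*$ exist for large $n$.

When $\zeta_o$ is resampled, $H(G(q))$ changes by $\nabla_oH(q)$ times the change in $G_o(q)$. The last display, (14) and the Efron–Stein inequality give

$$\mathrm{Var}\big[H(G(q'))-H(G(q))\big]=o(N)\quad\text{as }n\to\infty,\ q'-q\to0.$$

Combining this with (15), for each fixed $t$ we have

$$\begin{aligned}\sqrt N\,\big[Q(G^\pm(q_n+t/\sqrt N))-q_n\big]&=X_Q+mt+o_p(1),\\ N^{-1/2}\big[F(G^\pm(q_n+t/\sqrt N))-N\bar F_n(q_n)\big]&=X_F+\bar F'(q^*)t+o_p(1).\end{aligned}\tag{16}$$

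The left sides are nondecreasing in $t$, so (16) holds uniformly on bounded intervals.

*Step 3: comparison with the true equilibrium.* In a game of complements, a network that contains its own best response also contains the least equilibrium. On the event in Assumption 5(c), this gives

$$G\supseteq G^-(Q(G)),\qquad\text{and}\qquad G\subseteq G^+(q)\ \text{ whenever }\ Q(G^+(q))\le q.\tag{17}$$

*Step 4: the rate.* By Theorem 1, (15) and monotonicity, $Q(G^-(q))\to\bar Q(q)$ uniformly in probability. We have $\bar Q(q)>q$ for $q<q^*$, whereas (17) gives $Q(G)\ge Q(G^-(Q(G)))$. Hence $Q(G)\ge q^*-o_p(1)$.

Choose $m'\in(m,1)$ and $a>1$ with $am'<1$. On a fixed neighborhood of $q^*$, we have $\bar Q_n'\le m'$ for large $n$. Put $u_j=q_n-Ma^j/\sqrt N$. As long as $u_{j+1}$ is in that neighborhood,

$$\bar Q_n(u_{j+1})-u_j\ge(1-am')Ma^j/\sqrt N.$$

The variance bound of Theorem 1, Chebyshev's inequality and (15) imply

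$$\mathbf P\big(Q(G^-(u_{j+1}))\le u_j\big)\le cM^{-2}a^{-2j}.$$

Outside these events, $Q(G^-(q))>q$ on each interval $[u_{j+1},u_j]$. Therefore $Q(G)\ge q_n-M/\sqrt N$ with probability at least $1-cM^{-2}-o(1)$.

Applying Chebyshev's inequality and the second part of (17) at $q_n+M/\sqrt N$ gives the matching upper bound. Thus $t_G=\sqrt N(Q(G)-q_n)$ is $O_p(1)$.

*Step 5: the expansion.* Put $\hat t=X_Q/(1-m)$. The first part of (17) and (16) give $t_G\ge X_Q+mt_G+o_p(1)$, so $t_G\ge\hat t-o_p(1)$. For any $\epsilon>0$, (16) also verifies the condition in the second part of (17) at $t=\hat t+\epsilon$. With probability tending to one,

$$G^-\Big(q_n+\frac{\hat t-\epsilon}{\sqrt N}\Big)\subseteq G\subseteq G^+\Big(q_n+\frac{\hat t+\epsilon}{\sqrt N}\Big).\tag{18}$$

Apply $F$, use (16), and let $\epsilon\to0$. This proves (7).

The leading term of (7) is the centered and scaled value at $G(q_n)$ of the admissible moment $F+\bar F'(q^*)NQ/(1-m)$. Theorem 1 gives the variance bound and normality. If $F$ counts links, this moment rises by at least one from $G^{o,0}$ to $G^{o,1}$, so $v_n^2\ge c_0^2$ as before. ∎

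**Proof of Proposition 3.1.** Replacing $\hat\mu_e$ by $\mu_e$ changes the estimator by $O_p(V_n\sqrt N)=o_p(N)$. We make this replacement.

(a) Varying $\xi_o$ changes the estimator by at most $cV_n\sum_eY_{oe}$. By the Efron–Stein inequality, its variance is $O(NV_n^2)=o(N^2)$.

For the bias, expand each covariance in Doob martingale differences. If $d(e,f)>r_n$, one of $e,f$ is farther than $r_n/2$ from any given $o$. Hence

$$\sum_{d(e,f)>r_n}|\mathrm{Cov}(\psi_e,\psi_f)|\le2\sum_o\Big\|\sum_{e:\,d(e,o)>r_n/2}Y_{oe}\Big\|_2\Big\|\sum_fY_{of}\Big\|_2=o(N),$$

by (12) and interpolation.

(b) Monotonicity of the $\psi_e$, together with (16) and (18), gives

$$\sum_e|\psi_e(G)-\psi_e(G(q_n))|=O_p(\sqrt N).$$

Replacing $G$ by $G(q_n)$ therefore changes the estimator by $o_p(N)$. Apply (a) to the frozen model. ∎
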